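# Divide and Weigh: Deterministic Elections and Utilitarian Policy on Minor Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do elections count preferences or weigh them? I study two identical, office-motivated parties that choose every policy freely and face a continuum of deterministic voters. Voters have quadratic preferences and smoothly distributed ideal points on a main issue, and separable preferences over a secondary agenda. Power has weakly diminishing returns and responds smoothly to votes near a tie. As secondary stakes become small, every equilibrium asymptotically maximizes the average secondary utility of voters at the ideological median, even against the wishes of a large majority. This is the probabilistic-voting solution, obtained without noise or fixed differences between the parties. It is utilitarian when tastes are independent of ideology. With independent tastes, a finite agenda, and vote-maximizing parties, the result extends to any number of main issues without symmetry. It can fail under increasing returns to power or under a majority premium.

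## 1. Introduction

> *"Some issues are organized into politics while others are organized out."*
> — E. E. Schattschneider, *The Semisovereign People* (1960)

Most of what governments decide lies outside the main partisan conflict. On a tariff, a licensing rule, or a local project, a majority often has a mild preference and a minority a strong opposing one. A ballot records only which party a citizen prefers. Does electoral competition nevertheless respond to how much citizens care? This is the intensity problem of Dahl (1956).

The two standard models of elections suggest opposite answers. Downsian competition on a single issue follows the majority (Downs, 1957). Probabilistic voting maximizes a weighted sum of utilities (Hinich, 1977; Lindbeck and Weibull, 1987; Banks and Duggan, 2005). The second prediction underlies much applied political economy (Persson and Tabellini, 2000), but it rests on dispersed voter biases toward the parties. These biases are commonly attributed to ideological positions that the parties cannot change. Were the positions chosen, the Downsian argument would send both parties to the median, and the biases would disappear.

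I show that the probabilistic-voting prediction survives when all positions are chosen. Two identical parties simultaneously announce a position on a main issue and a secondary policy. Voters have quadratic loss on the main issue, their ideal points are smoothly distributed, and all of them vote for the platform they prefer. Party objectives follow Bonomi (2026): votes divide a fixed stock of power, which has weakly diminishing returns. A small common popularity shock is allowed and may be zero. If power responds smoothly to votes near a tie, then in every equilibrium the secondary policy approximately maximizes the Lindbeck–Weibull objective. The loss is a vanishing fraction of the secondary stakes as those stakes become small (Theorem 1). The bound is uniform over policy menus and preference profiles, and its order cannot be improved.

The reason is that a party can make intensity matter by moving slightly away from its rival. When ideologies coincide, the secondary issue is a referendum. When they differ, a voter crosses the ideological divide only if her secondary stake compensates her, so a group's response is proportional to its stake. A party that randomizes its ideology over a short interval rarely faces the referendum and usually faces the weighted comparison. It thereby profits from any rival whose secondary policy is sufficiently inefficient, at little cost in centrism.

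The conclusion is sharper for discrete choices with a clear optimum. Both parties then adopt the exact optimum with probability approaching one (Theorem 2). This holds for arbitrarily many small binary issues at once, provided tastes on them are not strongly correlated. In the spatial model, equilibrium approaches the median on the main issue and the *mean* position of the median voters on minor ones (Corollary 1). For finite agendas, independent tastes, and constant returns to power, the utilitarian conclusion also holds with several main issues, whether or not those issues admit a Condorcet winner (Theorem 3).

Institutions determine whether the argument applies. Suppose there is no shock and a vote margin $t$ yields a power margin of order $t^\alpha$. Competition selects the optimum on all small finite agendas exactly when $0<\alpha\le1$ (Theorem 4). Proportional representation lies on the boundary, and every majority premium lies outside. For risk-neutral parties, a common shock much smaller than the secondary stakes can restore the result under a premium (Proposition 3).

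My starting point is Bonomi's (2026) observation that platform separation gives voters heterogeneous switching thresholds. He shows that parties value these thresholds as insurance against a widely dispersed shock, and he identifies the resulting cleavage in centrally symmetric electorates. Under that symmetry, means and medians coincide, so counting and weighing cannot be distinguished. I use his two assumptions on power to ask what the thresholds do to the issues outside the cleavage.

The closest welfare comparison is Lizzeri and Persico (2001), who build on Myerson (1993). Their candidates choose between a public good and randomized transfers. The good's cardinal value affects provision under vote-share maximization, although provision remains inefficient over a range of values. The present mechanism needs no transfers and covers arbitrary secondary agendas. Other routes to cardinal outcomes add random voting costs (Ledyard, 1984; Krishna and Morgan, 2015), immutable candidate characteristics (Krasa and Polborn, 2012; Xefteris, 2017), or noisy comparisons (Gölz, Haghtalab and Yang, 2025; Alipour and Goyal, 2026). Randomizing to avoid being matched is familiar from Aragones and Palfrey (2002), where one candidate has an exogenous advantage.

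The results also concern the deterministic multidimensional game itself. Its pure equilibria typically fail to exist (Plott, 1967), and with vote-maximizing parties its equilibrium strategies are the maximal lotteries of Fishburn (1984). The classical bounds on mixed equilibria use the uncovered set and the yolk (McKelvey, 1986; Banks, Duggan and Le Breton, 2002). The yolk meets every median hyperplane, so a ball around it cannot exclude the median position on any issue. The bounds below can.

Section 2 presents the model. Section 3 treats one main issue and Section 4 treats several. Section 5 studies institutions and party organization. Section 6 concludes. Proofs are in the Appendix.

## 2. Political Power and Secondary Issues

### 2.1 Electoral environment

Parties $A$ and $B$ simultaneously choose platforms $z_p=(x_p,y_p)\in\mathbb R\times Y$. The first component is an ideology. The second belongs to an arbitrary measurable set of secondary policies. There is a unit mass of voters, and a voter with ideal point $X$ and taste $\theta$ obtains
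$$-(x-X)^2+w(y,\theta),$$
where $w$ is measurable and each $w(y,\cdot)$ is square integrable. Ideology and tastes may be correlated.

**Assumption 1.** *The median of $X$ is zero. Given $\theta$, $X$ has a density, whose value at zero is $g_\theta$. For some constant $\Gamma$ and all $\theta$ and $t$,*
$$g_\theta\le\Gamma,\qquad \big|\Pr(X\le t\mid\theta)-\Pr(X\le0\mid\theta)-g_\theta t\big|\le\Gamma t^2 .$$
*Moreover, $g:=\mathbb E g_\theta>0$.*

The two bounds hold if the conditional densities are uniformly bounded and uniformly Lipschitz near zero.

After platforms are chosen, a common shock $\epsilon$ is added to every voter's evaluation of $B$. It has mean zero and variance $\sigma^2\ge0$. The deterministic Downsian model is the case $\sigma=0$. Each voter supports the party she evaluates more highly, and indifferent voters split evenly. Let $S_p$ be party $p$'s vote share.

### 2.2 Votes, power, and equilibrium

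A vote share $S$ yields power $\rho(S)$, which the party values at $\nu(S)=U(\rho(S))$. The next assumption is a weak form of Assumptions 1 and 2 in Bonomi (2026).

**Assumption 2.** *The rule $\rho$ is nondecreasing and nonconstant, and $\rho(S)+\rho(1-S)$ does not depend on $S$. The function $U$ is strictly increasing and concave.*

Normalize $\nu(\frac12)=0$ and $\nu(1)-\nu(0)=1$, and write $V_p=\mathbb E\,\nu(S_p)$. Assumption 2 gives $\nu(S)+\nu(1-S)\le0$, so at every platform pair
$$V_A+V_B\le0. \tag{1}$$

I call $\nu$ *responsive* if it is twice differentiable at $\frac12$ with $\nu'(\frac12)>0$. Vote-share maximization is responsive, as is the cube law combined with any smooth $U$. Jumps away from $\frac12$ are allowed.

An *equilibrium* is a joint distribution of $(z_A,z_B)$ under which neither party gains by committing to a fixed platform instead. This is coarse correlated equilibrium. Statements about every equilibrium therefore cover all pure and mixed Nash equilibria.

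Proposition A.1 gives two sufficient conditions for a Nash equilibrium to exist when $Y$ is finite and $X$ is bounded. One is a shock with a bounded density, however small its variance. The other is vote-share maximization without a shock. I do not claim existence in every environment covered by the bounds below.

### 2.3 When is an agenda minor?

Define
$$W(y)=\frac{\mathbb E[g_\theta\, w(y,\theta)]}{g}=\mathbb E[w(y,\theta)\mid X=0].$$
This is the objective of probabilistic-voting theory: each group's utility is weighted by its density of swing voters. If tastes are independent of ideology, $W$ is utilitarian welfare.

Assume that $W$ has a maximizer $y^\star$, and let
$$L(y)=W(y^\star)-W(y),\qquad D_y(\theta)=w(y^\star,\theta)-w(y,\theta),$$
$$v(y)=\mathbb E\big[(D_y-L(y))^2\big]+\sigma^2 .$$
Thus $L(y)$ is the welfare loss from $y$, and $v(y)$ measures disagreement about that loss together with aggregate noise.

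**Definition 1.** *For $\delta>0$ and $0\le\eta\le\delta$, the agenda is $(\delta,\eta)$-minor if $v(y)\le\delta L(y)+\eta^2$ for every $y\in Y$.*

For example, suppose $0\le w\le s$ and $\sigma\le s$. Then $v\le5s^2$, so the agenda is $(3s,3s)$-minor whatever the menu and the preferences. The definition also admits agendas with unbounded total stakes, as Corollaries 1 and 2 show.

## 3. Whose Preferences Count? One Political Divide

Assumptions 1 and 2 are maintained throughout this section.

### 3.1 Competition weighs preferences

**Theorem 1 (Probabilistic voting without noise).** *Let $\nu$ be responsive. There are $C,\delta_0>0$, depending only on $\nu$, $\Gamma$ and $g$, with the following property. Suppose the agenda is $(\delta,\eta)$-minor with $\delta\le\delta_0$, and put*
$$\Lambda=\log(1/\delta),\qquad \kappa=\eta+\delta/\Lambda .$$
*Then in every equilibrium, for each party $p$ and every $t\in[1,\delta^{-1/4}]$,*
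$$\mathbb E\min\{|x_p|,1\}\le C\sqrt\kappa,\qquad \Pr\Big(L(y_p)\ge \frac{t\kappa}{\Lambda}\Big)\le Ct^{-1/3}.$$

When $0\le w\le s$ and $\sigma\le s$, the loss is of order at most $s/\log(1/s)$ in probability. Hence $\mathbb E L(y_p)/s\to0$ as $s\to0$, uniformly over menus, preferences and equilibria. A party that simply followed the majority could lose a fixed fraction of $s$.

A calculation shows where the logarithm comes from. Let $X$ be uniform on $[-\frac12,\frac12]$ and independent of tastes, let $\sigma=0$, and let $\chi$ denote truncation to $[-\frac12,\frac12]$. If the two ideologies are symmetric about the median and $r$ apart, the party offering $y^\star$ against $y$ has vote share $\frac12+\mathbb E\chi(D_y/2r)$. For very small $r$, this expression counts the signs of $D_y$. For larger $r$, it equals $\frac12+L(y)/2r$. Integrating over distances up to $\ell\ge\sup|D_y|$ gives
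$$\int_0^\ell\mathbb E\chi\Big(\frac{D_y}{2r}\Big)dr=\frac{L(y)}2\log\ell+\frac12\mathbb E\big[D_y(1-\log|D_y|)\big].$$
The second term contains whatever advantage the popular policy enjoys at close range, and it does not grow with $\ell$. The first term is proportional to welfare and grows without bound.

A party that spreads its ideology over a range that is wide relative to the stakes, but narrow relative to the electorate, can therefore punish inefficiency. By (1), the two parties cannot both have such a gain available in equilibrium.

### 3.2 The median and the mean

In the spatial model, $Y=\mathbb R^k$, the taste $\theta\in\mathbb R^k$ is an ideal point, and $w(y,\theta)=-\|y-\theta\|^2$. Then $y^\star=\mathbb E[\theta\mid X=0]$.

**Corollary 1 (Spatial competition).** *Let $\nu$ be responsive and $\sigma=0$. Let $\lambda$ be the largest eigenvalue of the covariance matrix of $\theta$. As $\lambda\to0$ with $\Gamma$ and $g$ fixed,*
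$$|x_p|=O_P\Big(\sqrt{\lambda/\log(1/\lambda)}\Big),\qquad \|y_p-y^\star\|=O_P\Big(\sqrt\lambda/\log(1/\lambda)\Big),$$
*uniformly over equilibria and over the number of issues $k$.*

On a skewed minor issue, the gap between the median and the mean can be of order $\sqrt\lambda$. The corollary locates the platforms more precisely than this gap, and it selects the mean.

### 3.3 Discrete choices

The loss vanishes altogether with high probability if the optimum is separated from the alternatives.

**Theorem 2 (Exact selection).** *Let $\nu$ be responsive and $\tau>0$. There are $C,\delta_0>0$, depending only on $\nu$, $\Gamma$, $g$ and $\tau$, with the following property. Suppose the agenda is $(\delta,\delta^2)$-minor with $\delta\le\delta_0$, and $L(y)\ge\tau\delta$ for all $y\ne y^\star$. Then in every equilibrium, for each party $p$,*
$$\Pr(y_p\ne y^\star)\le C\sqrt\delta,\qquad \mathbb E\min\{|x_p|,1\}\le C\delta .$$

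Suppose that 99 percent of voters lose $s$ from a project and one percent gain $200s$, independently of ideology, and that there is no shock. A referendum would reject the project overwhelmingly. Yet both parties propose it with probability tending to one as $s\to0$.

The issues need not be small in the aggregate.

**Corollary 2 (Many issues).** *Let $\nu$ be responsive, $\sigma=0$, $Y=\{0,1\}^n$, and $w(y,\theta)=s\sum_jy_j\theta_j$. Suppose the covariance matrix of $\theta$ has eigenvalues at most one, and $|\mathbb E[\theta_j\mid X=0]|\ge\tau_0>0$ for all $j$. For small $s$, in every equilibrium, each party takes the $W$-maximizing side on all $n$ issues with probability at least $1-C\sqrt s$. Neither $C$ nor the bound on $s$ depends on $n$.*

The eigenvalue condition says that the secondary issues do not line up into a second major cleavage.

### 3.4 Ideological divergence

The remaining results use a simpler scaling. A *finite agenda* consists of a finite menu $Y$ and utilities $w=s\omega$, where $\omega$ is bounded and $y^\star$ is unique. The electorate and $\omega$ stay fixed as the stakes $s$ vary. The agenda is *contested* if a strict majority strictly prefers some $y'$ to $y^\star$. When $\sigma=0$, Theorem 2 applies with $\delta$ proportional to $s$.

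**Proposition 1 (Divergence without a shock).** *Let $\nu$ be responsive and $\sigma=0$, and fix a contested finite agenda. There is $c>0$ such that, for small $s$, every Nash equilibrium satisfies $\Pr(|x_A-x_B|\ge cs)\ge c$.*

Together with Theorem 2, this shows that the ideological gap has the order of the secondary stakes. Parties can afford an unpopular policy only because, with substantial probability, they differ on something else.

## 4. Several Political Divides

With several main issues there is usually no median to stay close to, and equilibrium platforms can remain widely dispersed. The preceding argument then breaks down, but its conclusion persists.

Let $x$ and $X$ lie in $\mathbb R^K$, and let utility be $-\|x-X\|^2+s\omega(y,\theta)$, with $Y$ finite and $\omega$ bounded. For a unit vector $e$, define
$$H_\theta(e,t)=\Pr(e^\top X>t\mid\theta),\qquad H=\mathbb EH_\theta .$$
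The next assumption replaces Assumption 1.

**Assumption 3.** *Given $\theta$, $X$ has a density. Each $H_\theta$ is twice continuously differentiable, with first and second derivatives bounded uniformly in $(\theta,e,t)$, and $\partial_tH<0$ everywhere. One policy $y^\star$ is best on average for the voters on every hyperplane:*
$$\mathbb E\big[-\partial_tH_\theta(e,t)\,\big(\omega(y^\star,\theta)-\omega(y,\theta)\big)\big]>0\qquad\text{for all } e,\ t\text{ and } y\ne y^\star .$$

If tastes are independent of $X$, the last condition says only that the utilitarian optimum is unique. In that case $X$ may be any finite mixture of nondegenerate normal distributions.

**Theorem 3 (Any number of main issues).** *Maintain Assumptions 2 and 3, and let $\sigma=0$. Suppose $U$ is linear and $\rho$ is twice continuously differentiable on $[0,1]$ with $\rho'>0$. Then $\Pr(y_A=y_B=y^\star)\to1$ as $s\to0$, uniformly over equilibria.*

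The proof does not locate the equilibrium on the main issues. It considers a party that copies the equilibrium distribution of positions, adds a small displacement, and offers $y^\star$. The displacement has only a second-order cost, because its first-order effects cancel between pairs of positions.

## 5. Institutions, Organization, and Welfare

Return to one main issue under Assumptions 1 and 2. Call
$$\tfrac12\big[\Pr(y_A\ne y^\star)+\Pr(y_B\ne y^\star)\big]$$
the *error rate* of an equilibrium.

### 5.1 Which electoral rules weigh preferences?

Say that $\nu$ has *index* $\alpha\ge0$ if $|\nu(\frac12+t)|/|t|^\alpha$ is bounded away from zero and infinity for $0<|t|\le\frac12$. Since $U$ is strictly increasing and concave, the index depends only on $\rho$. A majority premium has index zero, and proportional representation has index one. An index above one describes power sharing in which narrow victories count for very little.

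**Theorem 4 (Electoral rules).** *Let $\sigma=0$, and let $\nu$ have index $\alpha$.*

1. *If $0<\alpha\le1$, then for every finite agenda the error rate is $O(s^{\alpha/2})$, uniformly over equilibria.*
2. *If $\alpha=0$, then for every contested finite agenda and every $s>0$, every equilibrium has error rate at least $(j/(1+j))^2$, where $j=\nu(\frac12+)/|\nu(0)|$.*
3. *If $\alpha>1$, there are an electorate and a two-policy finite agenda for which the error rate of every equilibrium exceeds a fixed positive constant for all small $s$.*

The two failures have different causes. Under a premium, any departure from the median can cost the majority, so ideological separation is no longer cheap. When $\alpha>1$, separation is cheap, but the small margins earned by an efficient policy are worth too little.

The position of proportional representation on the boundary accounts for the slow uniform rate in Theorem 1.

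**Proposition 2 (The logarithm is necessary).** *Let $\nu$ be responsive, $\sigma=0$, and $X$ uniform on $[-\frac12,\frac12]$. There is $c>0$ such that, for every small $\delta$, some two-policy $(\delta,\delta)$-minor agenda has the following property. In every equilibrium, some party has $L(y_p)\ge c\delta/\log(1/\delta)$ with probability at least $c$.*

### 5.2 Majority premia and aggregate uncertainty

In Bonomi (2026), a large majority premium can benefit voters by removing policy volatility. Theorem 4 identifies a cost of the premium on secondary issues. The next result gives the amount of aggregate uncertainty needed to remove that cost.

**Proposition 3 (Critical uncertainty).** *Fix a contested finite agenda and $J\in(0,1]$, and let*
$$\nu(S)=(1-J)(S-\tfrac12)+\tfrac J2\operatorname{sgn}(S-\tfrac12).$$
*Let $\epsilon/\sigma$ have a fixed symmetric distribution with a bounded density that is positive near zero. Take any sequence of equilibria with $0<\sigma\le s\to0$. The error rate tends to zero if and only if $\sigma/s^2\to\infty$.*

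A shock of size $s^{3/2}$ is negligible relative to the secondary stakes. It suffices because it obscures the median voter's comparison of two nearly central ideologies, which makes separation affordable again.

### 5.3 The role of diminishing returns

Concavity of $U$ cannot be dropped from Theorems 1 and 2.

**Proposition 4 (Increasing returns).** *Let $\rho(S)=S$ and $\sigma=0$, and suppose instead that $U$ is strictly increasing and strictly convex. There are an electorate and a finite agenda such that, for every $s>0$, some Nash equilibrium has error rate one.*

Parties with increasing returns like landslides. They can stand together at the median and randomize over a cycle of inefficient policies.

## 6. Conclusion

The median-voter and probabilistic-voting predictions can hold together in one deterministic model. The first describes the main issue and the second describes the minor ones. The voter biases that probabilistic voting assumes are generated by the parties' own ideological choices.

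The results are limits for small secondary stakes, and they do not describe the choice between two conflicts of comparable importance. Within that scope, they give the dominant cleavage a further role. It determines whose welfare counts on every other issue, since the relevant weights are each group's density at the dividing line.

## Appendix A. Proofs and Auxiliary Results

### A.1 Preliminaries

The letters $c$ and $C$ denote positive constants that may change between lines. Write $\langle b\rangle=\min\{|b|,1\}$. Let $V(z,z')$ be $A$'s payoff when it offers $z$ against $z'$, extended linearly to mixed strategies. Always $V\ge-1$. Each lower bound below also holds for $B$, on replacing $\epsilon$ by $-\epsilon$. A party's *margin* is its vote share minus $\frac12$.

**Lemma A.1.** *Fix an equilibrium.*

*(i) Suppose a mixed strategy earns either party at least $\Phi(z)-k$ against every $z$, where $\Phi\ge0$. Then $\mathbb E\Phi(z_A)+\mathbb E\Phi(z_B)\le2k$, and each party's equilibrium payoff is at most $k$.*

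*(ii) If the shock is symmetric or absent, the average $\mu$ of the two parties' marginal distributions satisfies $V(z,\mu)\le0$ for all $z$.*

**Proof.** Let each party deviate to the given strategy, add the two equilibrium inequalities, and use (1). In (i), each payoff is at least $-k$, so (1) bounds the other by $k$. ∎

**Lemma A.2 (Pairwise comparison).** *Let $\nu$ be responsive and $a\ne b$. Put $r=|a-b|$, $L=L(y)$ and $v=v(y)$. With constants depending only on $\nu$, $\Gamma$ and $g$,*
$$V\big((a,y^\star),(b,y)\big)\ge c\langle b\rangle+\frac{cL}{r+L}-C|a|-C\min\Big\{1,\frac{v}{(r+L)^2}\Big\}. \tag{A.1}$$

**Proof.** Reflecting the main issue if necessary, assume $a>b$. Put $\zeta=D_y-L-\epsilon$. Then $\mathbb E\zeta^2=v$ and $\mathbb E[g_\theta\zeta]=0$. A voter supports $A$ if
$$X-\frac{a+b}2+\frac{L+\zeta}{2r}>0 .$$
Since $a>b$, considering $b\le0$ and $b>0$ separately gives $-(a+b)/2\ge|b|/2-3|a|/2$.

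Let $h\in(0,1]$ be a constant to be chosen, and define
$$r'=\max\{r,L/h\},\qquad u=\frac h2\langle b\rangle+\frac L{2r'}\in[0,h],\qquad T=u-\frac32|a|+\frac\zeta{2r'} .$$
Every voter with $X+T>0$ supports $A$, unless both $r'>r$ and $\zeta<-L$. In that exceptional case $\zeta^2>(hr')^2$. For each realization of the shock, Assumption 1 therefore gives $S_A\ge\frac12+t_1-t_2$, where
$$t_1=\mathbb E_\theta[g_\theta T],\qquad t_2=\Gamma\,\mathbb E_\theta T^2+\frac{\mathbb E_\theta\zeta^2}{(hr')^2}.$$

Write $\nu'=\nu'(\frac12)$. Responsiveness and boundedness give $\nu(\frac12+t)\ge\nu't-Ct^2$ for $|t|\le\frac12$. It follows that
$$\nu(S_A)\ge\nu't_1-C(t_1^2+t_2).$$
Indeed, if $|t_1|,t_2\le\frac14$, this follows from monotonicity of $\nu$. Otherwise the right side is at most $-1$ for large $C$.

Use $t_1^2\le\Gamma^2\mathbb E_\theta T^2$ and take expectations over the shock:
$$V\ge\nu'g\Big(u-\frac32|a|\Big)-C_1\Big(u^2+a^2+\frac v{(hr')^2}\Big),$$
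where $C_1$ does not depend on $h$. Choose $h=\min\{1,\nu'g/(2C_1)\}$, so that $C_1u^2\le\nu'gu/2$. Since $(r+L)/2\le r'\le(r+L)/h$, this proves (A.1) when $|a|\le1$ and $v\le(r+L)^2$. In the remaining cases the right side of (A.1) is at most $2c-C$, which is below $-1$ after enlarging $C$. ∎

Let $\bar V_\ell(b,y)$ be the payoff against $(b,y)$ from offering $y^\star$ and drawing the ideology $a$ from the density $f_\ell(a)=e^{-|a|/\ell}/(2\ell)$. Define
$$I(b,L)=\mathbb E\frac{L}{|a-b|+L},$$
which is nondecreasing in $L$. On $|a-b|\le\ell$, the ratio $f_\ell(a)/f_\ell(b)$ lies between $1/e$ and $e$. This fact and Jensen's inequality give, respectively,
$$I(b,L)\ge\frac2e f_\ell(b)\,L\log\Big(1+\frac\ell L\Big),\qquad I(b,L)\ge\frac L{|b|+\ell+L}. \tag{A.2}$$

**Lemma A.3 (Random ideology).** *Let $\nu$ be responsive and let the agenda be $(\delta,\eta)$-minor. There are $c,C,R_0$, depending only on $\nu$, $\Gamma$ and $g$, such that for $\ell\ge R_0\delta$ and $L=L(y)$,*
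$$\bar V_\ell(b,y)\ge c\langle b\rangle+cI(b,L)-Cf_\ell(b)\sqrt{\delta L}\;\mathbf 1\{L<R_0\delta\}-C\Big(\ell+\frac\eta\ell\Big). \tag{A.3}$$

**Proof.** Take $R_0=2C/c$, using the constants in (A.1). The minimum in (A.1) is at most
$$\min\Big\{1,\frac{\eta^2}{r^2}\Big\}+\min\Big\{1,\frac{\delta L}{(r+L)^2}\Big\}.$$
Since $\int_{\mathbb R}\min\{1,k^2/t^2\}\,dt=4k$, the first term has expectation at most $2\eta/\ell$.

Where $r+L\ge R_0\delta$, $C$ times the second term is at most $\frac c2L/(r+L)$, so it is absorbed by the positive term in (A.1). Elsewhere $L<R_0\delta$ and $r<\ell$. That region contributes at most $4ef_\ell(b)\sqrt{\delta L}$ to the expectation of the second term. Finally, $\mathbb E|a|=\ell$. ∎

### A.2 One political divide

**Proof of Theorem 1.** Take $\ell=t^{1/3}\sqrt\kappa$ and $\hat L=\min\{L,\delta^{3/4}\}$. For small $\delta$,
$$R_0\delta\le\delta^{3/4}\le\delta^{2/3}\le\ell\le1 .$$
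Thus $\log(1+\ell/\hat L)\ge\Lambda/12$ whenever $\hat L>0$, and $\hat L=L$ whenever $L<R_0\delta$. By (A.2) and the arithmetic–geometric mean inequality, the two middle terms in (A.3) sum to at least
$$f_\ell(b)\Big[2c'\Lambda\hat L-C\sqrt{\delta\hat L}\Big]\ge f_\ell(b)\Big[c'\Lambda\hat L-\frac{C'\delta}\Lambda\Big]$$
for constants $c',C'>0$.

We have $f_\ell\le1/(2\ell)$ everywhere, $f_\ell\ge1/(2e\ell)$ on $[-\ell,\ell]$, and $\kappa/\ell\le\ell$. Hence
$$\bar V_\ell(b,y)\ge c\langle b\rangle+\frac{c\Lambda}\ell\hat L(y)\,\mathbf 1\{|b|\le\ell\}-C\ell .$$
Lemma A.1(i) gives
$$\mathbb E\langle x_p\rangle\le C\ell,\qquad \mathbb E\big[\hat L(y_p)\mathbf 1\{|x_p|\le\ell\}\big]\le C\ell^2/\Lambda .$$

The first inequality at $t=1$ is the first claim. For general $t$, that claim and Markov's inequality give $\Pr(|x_p|>\ell)\le Ct^{-1/3}$. Since $t\kappa/\Lambda\le\delta^{3/4}$, the second inequality gives
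$$\Pr\big(L(y_p)\ge t\kappa/\Lambda,\ |x_p|\le\ell\big)\le\frac{C\ell^2}{t\kappa}=Ct^{-1/3}.$$
Adding the two probabilities proves the second claim. ∎

**Proof of Corollary 1.** Here $L(y)=\|y-y^\star\|^2$ and $D_y-L(y)=-2(y-y^\star)^\top(\theta-y^\star)$. Write $\bar\theta=\mathbb E[\theta\mid X=0]$. For any vector $u$,
$$|u^\top(\bar\theta-\mathbb E\theta)|=\frac{|\mathbb E[g_\theta\, u^\top(\theta-\mathbb E\theta)]|}{g}\le\frac\Gamma g\sqrt\lambda\,\|u\| .$$
Therefore
$$\mathbb E\big[(u^\top(\theta-\bar\theta))^2\big]\le(1+\Gamma^2/g^2)\lambda\|u\|^2. \tag{A.4}$$
The agenda is $(\delta,0)$-minor with $\delta=4(1+\Gamma^2/g^2)\lambda$. Apply Theorem 1 with $\kappa=\delta/\Lambda$. ∎

**Proof of Theorem 2.** Take $\ell=R\delta$, with $R\ge R_0$ a large constant. If $\tau\delta\le L<R_0\delta$, then
$$\sqrt{\delta L}\le \frac L{\sqrt\tau},\qquad I(b,L)\ge\frac2ef_\ell(b)L\log\Big(1+\frac R{R_0}\Big).$$
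For large $R$, half of the term $cI$ in (A.3) therefore covers the term that follows it. That negative term is zero if $L=0$ or $L\ge R_0\delta$. Apply the second bound in (A.2) to the other half of $cI$, and note that $\eta/\ell=\delta/R$. This gives
$$\bar V_\ell(b,y)\ge c\langle b\rangle+\frac{c\delta}{|b|+\delta}\mathbf 1\{y\ne y^\star\}-C\delta .$$
Considering $|b|\ge\sqrt\delta$ and $|b|<\sqrt\delta$ shows that $\langle b\rangle+\delta/(|b|+\delta)\ge\sqrt\delta/2$. Hence
$$\bar V_\ell(b,y)\ge c\langle b\rangle+c\sqrt\delta\;\mathbf 1\{y\ne y^\star\}-C\delta. \tag{A.5}$$
Lemma A.1(i) gives both claims. ∎

**Proof of Corollary 2.** Suppose $y$ differs from $y^\star$ on $k$ issues. Then $L(y)\ge s\tau_0k$. Inequality (A.4), with $\lambda\le1$, gives $v(y)\le(1+\Gamma^2/g^2)s^2k$. Theorem 2 applies with
$$\delta=\frac{(1+\Gamma^2/g^2)s}{\tau_0},\qquad \tau=\frac{\tau_0^2}{1+\Gamma^2/g^2}.\qquad∎$$

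**Proof of Proposition 1.** Because the agenda is contested, there is $\gamma>0$ such that
$$\Pr\big(\omega(y',\theta)-\omega(y^\star,\theta)>\gamma(2|X|+3)\big)>\tfrac12. \tag{A.6}$$
If $|b|\le1$ and $|a-b|<\gamma s\le1$, a voter's utilities from the two ideologies differ by at most $\gamma s(2|X|+3)$. Then $(a,y')$ wins a majority bounded away from one half against $(b,y^\star)$, and so earns at least a constant $\nu_0>0$.

Let $P$ be the equilibrium probability that $y_B=y^\star$, $|x_B|\le1$ and $|x_A-x_B|<\gamma s$. Party $A$ can keep its distribution of ideologies and offer $y'$, earning at least $P\nu_0-(1-P)$. Its equilibrium payoff is at most $Cs$, by (A.5) and Lemma A.1(i). Thus $P\le1/(1+\nu_0)+o(1)$. By Theorem 2, the first two events defining $P$ have probability $1-o(1)$. Therefore $\Pr(|x_A-x_B|\ge\gamma s)\ge\nu_0/(1+\nu_0)-o(1)$. ∎

### A.3 Several political divides

**Lemma A.4 (Displacement along a segment).** *Given $c_0>0$ and $R_1\ge1$, define*
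$$\varphi(r)=\begin{cases}c_0s/r,&r\ge R_1s,\\-2,&r<R_1s.\end{cases}$$
*There is $R$, depending only on $c_0$ and $R_1$, with the following property. Let $\ell=Rs$, let $e_1$ be a unit vector, and let $\xi=te_1$ with $t$ uniform on $[-\ell,\ell]$. For every $q\in\mathbb R^K$,*
$$\mathbb E\varphi(\|q+\xi\|)\ge\min\{c_0,1\}\frac s{\|q\|+\ell}.$$

**Proof.** Put $r(t)=\|q+te_1\|$. The claim is immediate if $r(t)\ge R_1s$ throughout $[-\ell,\ell]$. Otherwise choose $t_0\in[-\ell,\ell]$ with $r(t_0)<R_1s$.

The set where $r(t)<R_1s$ has length at most $2R_1s$. On at least one side of $t_0$, the points with $2R_1s\le|t-t_0|\le\ell$ all lie in $[-\ell,\ell]$. At those points $R_1s\le r(t)\le2|t-t_0|$. The expectation is therefore at least
$$\frac s{2\ell}\Big[\frac{c_0}2\log\frac R{2R_1}-4R_1\Big],$$
which exceeds $s/\ell$ for large $R$. ∎

**Proof of Theorem 3.** Here $\nu$ takes values in $[-\frac12,\frac12]$ and $V(z,z')=-V(z',z)$. Let $\mu$ be as in Lemma A.1(ii). Since $V(\mu,\mu)=0$, we have $V(z,\mu)=0$ for $\mu$-almost every $z$. It suffices to show that $\mu(y\ne y^\star)\to0$ along any sequence of equilibria with $s\to0$.

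For $q\ne0$ and $e=q/\|q\|$, define
$$\Psi(q,m)=\nu\big(H(e,e^\top m)\big),$$
and set $\Psi(0,m)=0$. The function $\Psi$ is odd in $q$. For positions $a\ne b$, put $q=a-b$, $r=\|q\|$ and $m=(a+b)/2$. The vote share of $(a,y)$ against $(b,y')$ is
$$\mathbb EH_\theta\Big(e,\ e^\top m-\frac{s[\omega(y,\theta)-\omega(y',\theta)]}{2r}\Big). \tag{A.7}$$
Consequently,
$$\big|V\big((a,y),(b,y')\big)-\Psi(q,m)\big|\le Cs/r. \tag{A.8}$$

*Step 1: the positions lie in a fixed ball.* Consider the deviation that offers $y^\star$ and draws $a$ uniformly from the unit ball. The probability that $r<\sqrt s$ tends to zero uniformly in $b$. Also $e^\top m=e^\top a-r/2\le1-r/2$.

Since $H$ is positive and continuous, there is $\beta\in(0,\frac16)$ with $\nu(\min_eH(e,1))\ge-\frac12+3\beta$. Moreover, $H(e,t)$ tends to $1$ as $t\to-\infty$ and to $0$ as $t\to\infty$, uniformly in $e$. By (A.8), for small $s$ the deviation earns at least $-\frac12+2\beta$ against every platform. It earns at least $\frac12-\beta$ if $\|b\|\ge N_1$, for a suitable constant $N_1$. Its payoff against $\mu$ is nonpositive, so
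$$\mu(\|b\|\ge N_1)\le\frac{1/2-2\beta}{1-3\beta}<\frac12 .$$

A sufficiently distant position $a$ earns arbitrarily close to $-\frac12$ against every $\|b\|<N_1$, because $e^\top m=e^\top b+r/2$. Hence there is a constant $N_2>1$ such that
$$V\big((a,y),\mu\big)<0\qquad\text{whenever }\|a\|\ge N_2. \tag{A.9}$$
Thus $\mu$ is carried by positions of norm less than $N_2$.

*Step 2: a displaced copy of $\mu$.* Let $y\ne y^\star$. For bounded $t$, the expectation in Assumption 3 is bounded away from zero, by continuity and compactness. Taylor's theorem applied to (A.7) shows that, for bounded positions, $(a,y^\star)$ obtains against $(b,y)$ a share of at least $H(e,e^\top m)+cs/r-Cs^2/r^2$. Since $\nu'$ is bounded away from zero, there are $c_0$ and $R_1$ such that
$$V\big((a,y^\star),(b,y)\big)\ge\Psi(q,m)+\varphi(r).$$
If $y=y^\star$, the payoff equals $\Psi(q,m)$.

Draw $(b,y)$ from $\mu$. Independently draw $a$ from the position marginal of $\mu$, and $\xi$ as in Lemma A.4. The deviation $(a+\xi,y^\star)$ is unprofitable, so
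$$0\ge\mathbb E\Psi(q+\xi,m+\xi/2)+cs\,\mathbb E\frac{\mathbf 1\{y\ne y^\star\}}{\|q\|+\ell}. \tag{A.10}$$

The distribution of $(a,b,\xi)$ is unchanged by interchanging $a$ and $b$, and also by reversing $\xi$. Apply both operations, and use the oddness of $\Psi$:
$$\mathbb E\Psi(q+\xi,m+\xi/2)=\tfrac12\,\mathbb E\big[\Psi(q+\xi,m+\xi/2)-\Psi(q+\xi,m-\xi/2)\big].$$
For bounded $m$, the gradient $\nabla_m\Psi(q,m)$ is a Lipschitz function of $(q/\|q\|,m)$. Expanding in $m$, and then averaging over the sign of $\xi$, turns the last expression into
$$\tfrac14\,\mathbb E\Big[\xi^\top\big(\nabla_m\Psi(q+\xi,m)-\nabla_m\Psi(q-\xi,m)\big)\Big]+O(\ell^2).$$
The unit vectors along $q+\xi$ and $q-\xi$ differ by at most $C\ell/(\|q\|+\ell)$. Since $q$ is bounded, the whole expression has absolute value at most $C\ell^2\,\mathbb E(\|q\|+\ell)^{-1}$. As $\ell=Rs$, (A.10) yields
$$\mathbb E\frac{\mathbf 1\{y\ne y^\star\}}{\|a-b\|+\ell}\le C\,\mathbb E\frac\ell{\|a-b\|+\ell}. \tag{A.11}$$

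*Step 3: the limit is atomless or a point mass.* By Step 1, every subsequence has a further subsequence along which the position marginals converge weakly, say to $\mu_0$. Define
$$\bar\Psi(a)=\int\Psi\Big(a-b,\frac{a+b}2\Big)d\mu_0(b).$$
If $a$ is not an atom of $\mu_0$, then (A.8) and weak convergence give $\bar\Psi(a)=\lim V((a,y^\star),\mu)\le0$.

Suppose $a_0$ is an atom of mass $\pi$. Approaching it from direction $e$ through non-atoms gives
$$\bar\Psi(a_0)+\pi\Psi(e,a_0)\le0 .$$
Averaging over $e$ and $-e$ shows that $\bar\Psi(a_0)\le0$. So $\bar\Psi\le0$ everywhere, while $\int\bar\Psi\,d\mu_0=0$ by antisymmetry. Hence $\bar\Psi(a_0)=0$. The last display and oddness then give $\Psi(e,a_0)=0$ for every $e$, so every hyperplane through $a_0$ bisects the electorate.

Since $H$ is strictly decreasing in $t$, it follows that $\Psi(a_0-b,(a_0+b)/2)>0$ for all $b\ne a_0$. Now $\bar\Psi(a_0)=0$ forces $\pi=1$.

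*Step 4: conclusion.* If $\mu_0$ is atomless, the right side of (A.11) tends to zero. The left side is at least $c\,\mu(y\ne y^\star)$, by Step 1.

If $\mu_0$ is a point mass, the right side of (A.11) is at most $C$. For each $\gamma>0$,
$$\mu(y\ne y^\star)\le C(\gamma+\ell)+\Pr(\|a-b\|>\gamma),$$
and the last probability tends to zero. Let $\gamma\downarrow0$. In both cases $\mu(y\ne y^\star)\to0$. ∎

### A.4 Institutions and organization

**Proof of Theorem 4, part 1.** Apply Lemma A.2 to the payoff $S-\frac12$ to bound the margin $M$ of $(a,y^\star)$ against $(b,y)$. If $y=y^\star$, then $M\ge-C|a|$. Otherwise $cs\le L\le Cs$ and $v\le Cs^2$. For some constant $R_1\ge1$, it follows that
$$M\ge c\big(\langle b\rangle+s/r\big)-C|a|\qquad\text{when } r\ge R_1s .$$

Draw $a$ uniformly from $[-\ell,\ell]$, with $\ell=Rs$. For any fixed $R$ and small $s$, we have $\langle b\rangle+s/r\ge\sqrt s/2$, which dominates $\ell$. Thus $M\ge c\max\{\sqrt s,s/r\}$ when $y\ne y^\star$ and $r\ge R_1s$, with $c$ independent of $R$.

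Since $\alpha\le1$ and $s/r\le1$ in this range, the payoff is at least $cs^{\alpha/2}+\varphi(r)$, with $c_0$ independent of $R$. The same bound holds when $r<R_1s$, because $V\ge-1$. Choose $R$ by Lemma A.4. The deviation then earns at least $cs^{\alpha/2}$ against every platform with $y\ne y^\star$, and at least $-Cs^\alpha$ against the others. Lemma A.1(i) completes the proof. ∎

**Proof of Theorem 4, part 2.** Let $\mu$ be as in Lemma A.1(ii). Put
$$P=\mu(y\ne y^\star),\qquad P_0=\mu(x=0,\ y=y^\star),\qquad P_1=1-P-P_0 .$$
The platform $(0,y^\star)$ ties with itself and wins a strict majority against $(b,y^\star)$ for $b\ne0$. Hence $jP_1\le P$. The platform $(0,y')$ wins a strict majority against $(0,y^\star)$. Hence $jP_0\le P_1+P$. Together these give $1\le P(1+1/j)^2$. ∎

**Proof of Theorem 4, part 3, and Proposition 2.** A responsive $\nu$ has index one, so take any $\alpha\ge1$. Let $X$ be uniform on $[-\frac12,\frac12]$ and independent of tastes, and let $Y=\{y^\star,y'\}$. For $\tau\in(0,1]$, let $D=D_{y'}$ equal $-s$ for two thirds of the voters and $(2+3\tau)s$ for the rest. Then $L(y')=\tau s$, and the agenda is $(5s,5s)$-minor.

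Put $d=(b^2-a^2)/(2r)$ and $d^-=\max\{-d,0\}$. Since $|d|=|a+b|/2$, we have $d^-\le|a|$, and $d\ge(|b|-|a|)/2$ when $|b|\ge|a|$. The margin of $(a,y')$ is $\chi(d)$ against $(b,y')$. Against $(b,y^\star)$ it is $M=\mathbb E\chi(d-D/2r)$. The truncation $\chi$ is odd, nondecreasing and 1-Lipschitz, so
$$M\ge\begin{cases}\frac16-d^-&\text{if } r\le s,\\[2pt] -\tau s/(2r)-d^-&\text{if } r>s,\\[2pt] \min\{d,\frac14\}-\tau s/(2r)&\text{if } r\ge10s\text{ and } d\ge0.\end{cases}$$

Fix a small $\beta\in(0,1)$ and set $\ell=(\beta s)^{1/(1+\alpha)}$. Choose $\tau$ so that
$$\tau^\alpha\int_1^{1/s}u^{-\alpha}du\le\beta^2 .$$
If $\alpha>1$, take $\tau$ independent of $s$. If $\alpha=1$, take $\tau=\beta^2/\log(1/s)$. For small $s$, we have $20s\le\ell\le\frac1{12}$ and $\tau s\le\ell^2/8$.

Consider the deviation that offers $y'$ and draws $a$ uniformly from $[-\ell,\ell]$. For every $b$,
$$\mathbb E\big[(\tau s/r)^\alpha\mathbf 1\{r>s\}\big]\le\frac1\ell\int_s^{s+\ell}(\tau s/r)^\alpha dr\le\frac{\beta^2s}\ell=\beta\ell^\alpha .$$
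Against $(b,y^\star)$ there are two cases, in which the constants do not depend on $\beta$.

- If $|b|\le\ell$, then $r\le s$ has probability at least $s/(2\ell)=\ell^\alpha/(2\beta)$, and on that event $M\ge\frac1{12}$. The payoff is at least $c\ell^\alpha/\beta-C\ell^\alpha$.
- If $|b|>\ell$, then $d\ge0$. With probability one half $|a|\le\ell/2$, and on that event $M\ge\ell/4-\tau s/\ell\ge\ell/8$. The payoff is at least $c\ell^\alpha-C\beta\ell^\alpha$.

For small $\beta$, the deviation thus earns at least $c\ell^\alpha$ against every $(b,y^\star)$. It earns at least $-C\ell^\alpha$ against every $(b,y')$. By Lemma A.1(ii), the error rate is at least $c/(c+C)$. This proves part 3 when $\alpha>1$. It proves Proposition 2 when $\alpha=1$, with $\delta=5s$. ∎

**Proof of Proposition 3.** Let $F$ be the distribution function of $\epsilon/\sigma$, and let $\mu$ be as in Lemma A.1(ii). Consider the deviation that offers $y^\star$ and draws $a$ uniformly from $[-\ell,\ell]$.

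By Lemma A.2, the proportional part of its payoff against $(b,y)$ is at least $-C\ell-C\sqrt{v(y)}/\ell$. Against $(b,y^\star)$, the median voter decides who obtains a majority. The premium part then equals
$$J\,\mathbb E\Big[F\Big(\frac{b^2-a^2}\sigma\Big)-\frac12\Big]. \tag{A.12}$$

*Sufficiency.* Suppose $\sigma/s^2\to\infty$, and choose $\ell$ with $s/\ell\to0$ and $\ell^2/\sigma\to0$. Since $v\le Cs^2$, the proportional part is at least $-o(1)$, uniformly in the rival's platform. The same is true of (A.12).

Now let $y\ne y^\star$. Then $L\ge\tau s$ for a fixed $\tau>0$, and eventually $\ell^2\le L/4$. If $\epsilon\le L/2$, a voter supports the deviator whenever $2(a-b)X+D_y-3L/4>0$. By Assumption 1, the margin is at least $gL/(8r)-Cs^2/r^2$. This is positive once $r/s$ exceeds a constant, which happens with probability $1-o(1)$. Since $\sigma\le s$, the premium part is at least $J[F(\tau/2)-\frac12]-o(1)$. Hence $\mu(y\ne y^\star)\to0$.

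*Necessity.* Suppose that along a subsequence $\sigma\le Ns^2$ and $\mu(y\ne y^\star)\to0$. Take $\gamma$ from (A.6) and $\ell=\sigma^{2/3}$. Since $v(y^\star)=\sigma^2$, the deviation earns at least $-o(1)$ against every $(b,y^\star)$. If $|b|>\gamma s$, it earns at least $J[F(\gamma^2/N)-\frac12]-o(1)$. Therefore
$$\mu(y=y^\star,\ |x|\le\gamma s)\to1 .$$
By (A.6), the platform $(0,y')$ wins a strict majority against all these platforms whenever $\epsilon\le\gamma s$. That event has probability tending to one. Thus $V((0,y'),\mu)\ge J/2-o(1)$, which contradicts Lemma A.1(ii). ∎

**Proof of Proposition 4.** Let $X$ be uniform on $[-\frac12,\frac12]$ within each of three equal groups. Three policies give the groups the cyclic permutations of the utilities $s(0,4,5)$. A fourth policy, $y^\star$, gives every group $s(3+\tau)$, with $\tau\in(0,1)$. It is the unique optimum.

Let each party choose $x=0$ and randomize uniformly over the first three policies. By strict convexity, each earns
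$$V_0=\tfrac13\big[\nu(\tfrac23)+\nu(\tfrac13)\big]>0 .$$
At ideology zero, each cyclic policy earns $V_0$, and $y^\star$ earns $\nu(\frac13)<0$.

Consider an ideology $a\ne0$, and put $u=s/(2|a|)$. The positional term $d=-|a|/2$ is negative, so omitting it can only raise the deviator's margins. With a cyclic policy, the three margins are at most $0$, $k$ and $-k$, where
$$k=\tfrac13\big[\chi(u)+\chi(4u)-\chi(5u)\big]\in[0,\tfrac16].$$
Convexity bounds the payoff by $V_0$. With $y^\star$, subadditivity and concavity of $\chi$ on $[0,\infty)$ bound each margin by
$$\tfrac13\big[\chi((3+\tau)u)-\chi((3-2\tau)u)\big]\le\tau/6 .$$
Choose $\tau$ so that $\nu(\frac12+\tau/6)<V_0$. No deviation is then profitable. ∎

### A.5 Existence

The arguments in this subsection are standard; see Duggan (2007) for general results on discontinuous electoral games.

**Proposition A.1.** *Let $Y$ be finite, and let $X\in\mathbb R^K$ have a density given $\theta$. A mixed Nash equilibrium exists in each of the following cases.*

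*(i) $X$ is bounded and the shock has a bounded density.*

*(ii) $\nu(S)=S-\frac12$ and $\sigma=0$. In addition, either $X$ is bounded, or Assumption 3 holds and $s$ is small.*

Taking $Y$ to be a singleton, (ii) covers the spatial model of Corollary 1 with vote-maximizing parties and bounded ideal points that have a joint density.

**Proof.** Suppose $\|X\|\le N$. Every position of norm at least $2N$ is weakly farther from all voters than the origin, so it is weakly dominated.

(i) Restrict positions to the ball of radius $2N$. Suppose every voter's comparison of the platforms changes by at most $\gamma$. The new vote share at $\epsilon$ then lies between the old shares at $\epsilon+\gamma$ and $\epsilon-\gamma$. The realized payoff is monotone in the shock and has range at most one. The expected payoff therefore changes by at most $2\gamma$ times the bound on the density. Thus payoffs are continuous. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952).

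(ii) Take the closed ball of radius $2N$ in the bounded case, and of radius $N_2$ from (A.9) otherwise. Restrict positions to increasingly fine finite grids in the ball. Each resulting symmetric zero-sum game has a strategy $\mu_n$ against which no grid platform earns a positive payoff. Let $\mu$ be a weak limit of a subsequence.

Payoffs are continuous wherever the two positions differ. Hence $V((a,y),\mu)\le0$ whenever $a$ lies in the ball and is not an atom of the position marginal of $\mu$. Because indifferent voters split evenly, for every $z'$ and every unit vector $e$,
$$V\big((a,y),z'\big)=\lim_{t\downarrow0}\tfrac12\Big[V\big((a+te,y),z'\big)+V\big((a-te,y),z'\big)\Big].$$
Passing to this limit through non-atoms extends the inequality to the whole interior of the ball.

The remaining positions are unprofitable by dominance in the bounded case. Otherwise they are unprofitable by (A.9), whose derivation used only deviations in the unit ball. Thus $V(z,\mu)\le0=V(\mu,\mu)$ for all $z$, and $(\mu,\mu)$ is a Nash equilibrium. ∎
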